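\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\dB}{\,d\overleftarrow{B}}
\newcommand{\dW}{\,d\overrightarrow{W}}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\title{\bf Mean-Field Backward Doubly Stochastic Differential Equations without It\^o's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the existence and uniqueness theorem of Wang, Zhu and Shi for mean-field backward doubly stochastic differential equations (MF-BDSDEs). The hypotheses are theirs: square integrable data, Lipschitz coefficients, and a combined constant less than one for the dependence of the backward noise coefficient on $Z$. The proof uses no form of It\^o's formula and no earlier solvability theorem for backward equations. The energy identity behind the contraction is obtained as a difference of two squares. For scalar equations with continuously differentiable coefficients, cost derivatives of linear growth and a convex control domain, the same identity gives their maximum principle without a variational equation.
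\end{abstract}

\noindent{\bf Keywords.} Mean-field backward doubly stochastic differential equations, existence and uniqueness, energy identity, maximum principle.

\section{Introduction}

A backward doubly stochastic differential equation (BDSDE),
\[
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)\,ds+\int_t^Tg(s,Y_s,Z_s)\dB_s-\int_t^TZ_s\dW_s,
\]
contains It\^o integrals running in opposite directions of time, so the classical It\^o formula does not apply to $Y$. Pardoux--Peng \cite{PP} therefore proved a two-sided It\^o formula \cite[Lemma 1.3]{PP}, by passing to the limit along partitions. With it they solved the equation for square integrable data and Lipschitz coefficients, provided that $g$ is a strict contraction in $z$ \cite[Theorem 1.1]{PP}.

Following the work of Buckdahn--Li--Peng \cite{BLP} on mean-field backward equations with one noise, Wang--Zhu--Shi \cite{WZS} introduced the MF-BDSDE
\begin{equation}\label{eq:mf}
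\begin{split}
Y_t=\xi&+\int_t^Tf(s,Y_s,Z_s,\Gamma^f(s,Y_s,Z_s))\,ds\\
&+\int_t^Tg(s,Y_s,Z_s,\Gamma^g(s,Y_s,Z_s))\dB_s-\int_t^TZ_s\dW_s,
\end{split}
\end{equation}
where, for $j=f,g$,
\[
\Gamma^j(s,Y_s,Z_s)(\omega)=\int_\Omega\theta^j\big(s,\omega,\omega',Y_s(\omega),Z_s(\omega),Y_s(\omega'),Z_s(\omega')\big)\,\PP(d\omega').
\]
Their main theorem \cite[Theorem 3.1]{WZS}, on which all their applications rest, says that \eqref{eq:mf} is uniquely solvable under the Lipschitz and smallness hypothesis (H1) recalled below. They freeze the variables evaluated at $\omega'$, solve the resulting BDSDE by the Pardoux--Peng theorem, and run a second fixed point argument with the two-sided It\^o formula. Coefficients depending on the law of the solution were later treated by Li--Xing \cite{LX}, and the corresponding control problem by Song--Wang \cite{SW}.

The two nested iterations can be merged by applying the Pardoux--Peng scheme directly to \eqref{eq:mf}. This is the shortest route we know from the existing literature, but it still needs the two-sided It\^o formula. The purpose of this paper is to remove that ingredient. Write $F$ and $G$ for the two coefficient processes, and arrange the equation on an interval $[s,t]$ as
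\begin{equation}\label{eq:idea}
\Big(Y_s+\int_s^tZ_r\dW_r\Big)-\Big(Y_t+\int_s^tG_r\dB_r\Big)=\int_s^tF_r\,dr.
\end{equation}
Each bracket is an orthogonal sum in $L^2(\Omega)$. The identity $|a|^2-|b|^2=\langle a+b,a-b\rangle$ then gives the derivative of $\E|Y_t|^2$, and this is all that the contraction needs. The only facts of stochastic calculus we use are the basic properties of It\^o's integral and It\^o's representation theorem.

Let us say what is borrowed. The construction for given coefficient processes follows \cite[Proposition 1.2]{PP}, and contraction in an exponentially weighted norm is standard; see \cite{PP} and El Karoui--Peng--Quenez \cite{EPQ}. We read off the measurability of $Z$ from a difference quotient familiar from numerical schemes; see for example Aboura \cite{Ab}. Estimates for backward equations that avoid It\^o's formula go back to El Karoui--Huang \cite{EH}; see also Liang--Lyons--Qian \cite{LLQ}. The closest earlier argument is that of Shi--Wen--Xiong \cite[Lemma 2.5]{SWX} for doubly stochastic Volterra equations, which combines the same orthogonality on $[t,T]$ with weighted Cauchy--Schwarz inequalities. In that setting they take the solvability of the linear equation from \cite{PP}, and they require the squared Lipschitz constant of $g$ to be less than $1/(T+2)$. Using \eqref{eq:idea} on shrinking intervals gives an exact identity instead.

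Because the identity is exact, it can be polarized, and it then gives the duality between the state and adjoint equations. We use this to shorten the proof of the maximum principle \cite[Theorem 5.1]{WZS} as well, in its original setting (scalar state, convex control domain, hypothesis (H2) below). The proofs in \cite{WZS,SW} introduce a variational equation and show that difference quotients of the state converge to its solution. We use an exact formula for the increment of the cost. This device goes back to Rozonoer \cite{Ro} in deterministic control and is common in sufficiency proofs, such as that of \cite[Theorem 6.1]{WZS}. The SPDE and linear quadratic applications in \cite{WZS} are not revisited.

Section \ref{sec:2} fixes notation and lists the textbook facts we need. Section \ref{sec:3} contains the whole proof of existence and uniqueness. Section \ref{sec:4} treats the control problem.

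\section{Preliminaries}\label{sec:2}

Fix $T>0$. Let $W$ and $B$ be independent Brownian motions in $\R^d$ and $\R^l$ on a complete probability space $(\Omega,\cF,\PP)$. Let $\cF^W_t=\sigma(W_r:r\le t)$ and $\cF^B_{t,T}=\sigma(B_T-B_r:t\le r\le T)$, both augmented by the null sets, and put
\[
\cF_t=\cF^W_t\vee\cF^B_{t,T},\qquad
\cG_t=\cF^W_t\vee\cF^B_{0,T},\qquad
\cH_t=\cF^W_T\vee\cF^B_{t,T}.
\]
Then $\cF_t\subset\cG_t\cap\cH_t$. Moreover, $W$ is a Brownian motion for the filtration $(\cG_t)$, and $t\mapsto B_T-B_{T-t}$ is one for $(\cH_{T-t})$.

For a random variable $\eta$ on the completed product space $(\Omega^2,\PP\otimes\PP)$ we write, as in \cite{WZS},
\[
(\E'\eta)(\omega)=\int_\Omega\eta(\omega,\omega')\,\PP(d\omega'),\qquad
(\E^*\eta)(\omega)=\int_\Omega\eta(\omega',\omega)\,\PP(d\omega').
\]
If $\zeta$ is defined on $\Omega$, then $\zeta'$ stands for $\zeta(\omega')$. The completion of $\cF_t\otimes\cF_t$ is denoted by $\cF^2_t$.

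Matrices carry the Euclidean norm. Let $M^2(\R^n)$ be the closed subspace of $L^2([0,T]\times\Omega;\R^n)$ formed by the processes $\varphi$ with $\varphi_t$ $\cF_t$-measurable for a.e.\ $t$. On it we have the equivalent norms
\[
\|\varphi\|_\beta^2=\E\int_0^Te^{\beta t}|\varphi_t|^2\,dt,\qquad\beta\ge0.
\]
Let $S^2(\R^n)$ be the space of continuous processes with $\varphi_t$ $\cF_t$-measurable for every $t$ and $\E\sup_t|\varphi_t|^2<\infty$. We drop the target space when it is clear.

The following four facts are standard.
\begin{enumerate}
\item[(P1)] \emph{It\^o integrals.} Let $s\le t$, let $Z$ be square integrable and $(\cG_r)$-adapted, and let $F,G\in M^2$. Then
\begin{align*}
\E\Big[\int_s^tZ_r\dW_r\,\Big|\,\cG_s\Big]&=0,&
\E\Big|\int_s^tZ_r\dW_r\Big|^2&=\E\int_s^t|Z_r|^2dr,\\
\E\Big[\int_s^tG_r\dB_r\,\Big|\,\cH_t\Big]&=0,&
\E\Big|\int_s^tG_r\dB_r\Big|^2&=\E\int_s^t|G_r|^2dr.
\end{align*}
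Both integrals are continuous in $(s,t)$, with square integrable suprema by Doob's inequality. The variables $\int_s^tF_r\,dr$ and $\int_s^tG_r\dB_r$ are measurable for $\cF^W_t\vee\cF^B_{s,T}\subset\cG_t\cap\cH_s$, because the integrands and the increments of $B$ on $[s,t]$ are.

\item[(P2)] \emph{Representation.} Every $\zeta\in L^2(\cG_T)$ equals $\E[\zeta|\cG_0]+\int_0^TZ_r\dW_r$ for some square integrable $(\cG_r)$-progressive $Z$. For $\zeta\in L^2(\cF^W_T)$ this is It\^o's theorem \cite[Chapter V, \S3]{RY}. It extends to products of such variables with bounded $\cG_0$-measurable ones, and then to $L^2(\cG_T)$ by linearity, density and the isometry.

\item[(P3)] \emph{Independence.} If $\zeta\in L^1(\cH_t)$, then $\E[\zeta|\cG_t]=\E[\zeta|\cF_t]$. Indeed, $\cG_t$ is generated by $\cF_t$ and $\sigma(B_r:r\le t)$, and the latter is independent of $\cH_t$.

\item[(P4)] \emph{Lebesgue's differentiation theorem} \cite[Chapter II, \S2]{DU}. If $\varphi\in L^2([0,T]\times\Omega)$, then for a.e.\ $t$ we have $\delta^{-1}\int_t^{t+\delta}\varphi_r\,dr\to\varphi_t$ in $L^2(\Omega)$ as $\delta\downarrow0$.
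\end{enumerate}

\section{Unique solvability of MF-BDSDEs}\label{sec:3}

The coefficients of \eqref{eq:mf} are measurable maps
\begin{align*}
f&:[0,T]\times\Omega\times\R^n\times\R^{n\times d}\times\R^{k_1}\to\R^n,\\
g&:[0,T]\times\Omega\times\R^n\times\R^{n\times d}\times\R^{k_2}\to\R^{n\times l},\\
(\theta^f,\theta^g)&:[0,T]\times\Omega^2\times(\R^n\times\R^{n\times d})^2\to\R^{k_1}\times\R^{k_2}.
\end{align*}
The symbol $\Delta$ denotes the difference of two arguments, or of the corresponding values of a map, with $(t,\omega,\omega')$ held fixed. Here is the hypothesis of \cite{WZS}, with the constants whose size plays no role merged into one constant $L$.

\begin{enumerate}
\item[(H1)]
\begin{enumerate}
\item[(i)] $\xi\in L^2(\cF_T;\R^n)$. At time $t$, with the Euclidean arguments fixed, $f,g$ are $\cF_t$-measurable and $\theta^f,\theta^g$ are $\cF^2_t$-measurable. With these arguments set to zero, $f$, $g$, $\E'\theta^f$ and $\E'\theta^g$ belong to $M^2$.
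\item[(ii)] There are positive constants $L,\alpha_1,\dots,\alpha_4$ with $\alpha_1+\alpha_2\alpha_3+\alpha_2\alpha_4<1$ such that
\begin{align*}
|\Delta f|^2&\le L(|\Delta y|^2+|\Delta z|^2+|\Delta\gamma|^2),\\
|\Delta g|^2&\le L|\Delta y|^2+\alpha_1|\Delta z|^2+\alpha_2|\Delta\gamma|^2,\\
|\Delta\theta^f|^2&\le L(|\Delta y|^2+|\Delta y'|^2+|\Delta z|^2+|\Delta z'|^2),\\
|\Delta\theta^g|^2&\le L(|\Delta y|^2+|\Delta y'|^2)+\alpha_3|\Delta z|^2+\alpha_4|\Delta z'|^2,
\end{align*}
where $(y,z,\gamma)$ and $(y,z,y',z')$ are the Euclidean arguments.
\end{enumerate}
\end{enumerate}

\begin{remark}\label{re:lip}\rm
For $(y,z)\in M^2(\R^n)\times M^2(\R^{n\times d})$ put
\[
\bF(y,z)_t=f(t,y_t,z_t,\Gamma^f(t,y_t,z_t)),\qquad
\bG(y,z)_t=g(t,y_t,z_t,\Gamma^g(t,y_t,z_t)).
\]
By Fubini's theorem these processes are measurable, and $\cF_t$-measurable at a.e.\ time $t$. Since $\zeta$ and $\zeta'$ have the same law, Jensen's inequality gives
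\begin{align*}
\E|\Delta\Gamma^f|^2&\le2L\,\E(|\Delta y_t|^2+|\Delta z_t|^2),\\
\E|\Delta\Gamma^g|^2&\le2L\,\E|\Delta y_t|^2+(\alpha_3+\alpha_4)\E|\Delta z_t|^2.
\end{align*}
Hence, with $C=L(1+2L+2\alpha_2)$ and $\alpha=\alpha_1+\alpha_2(\alpha_3+\alpha_4)<1$, for a.e.\ $t$,
\begin{equation}\label{eq:lip}
\begin{split}
\E|\Delta\bF_t|^2&\le C\,\E|\Delta y_t|^2+C\,\E|\Delta z_t|^2,\\
\E|\Delta\bG_t|^2&\le C\,\E|\Delta y_t|^2+\alpha\,\E|\Delta z_t|^2.
\end{split}
\end{equation}
Also $\bF(0,0),\bG(0,0)\in M^2$ by (H1), so $\bF$ and $\bG$ take values in $M^2$. The mean-field structure plays no further role in this section.
\end{remark}

We begin with the equation whose coefficients are given processes $F,G\in M^2$:
\begin{equation}\label{eq:lin}
Y_t=\xi+\int_t^TF_r\,dr+\int_t^TG_r\dB_r-\int_t^TZ_r\dW_r,\qquad0\le t\le T.
\end{equation}

\begin{lemma}\label{lem:energy}
If $F,G\in M^2$ and $(Y,Z)\in S^2\times M^2$ satisfies \eqref{eq:lin}, then $t\mapsto\E|Y_t|^2$ is absolutely continuous and
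\begin{equation}\label{eq:energy}
\frac{d}{dt}\E|Y_t|^2=\E\big(|Z_t|^2-|G_t|^2-2\langle Y_t,F_t\rangle\big)\quad\mbox{for a.e. }t.
\end{equation}
\end{lemma}

\begin{pf}
For $s<t$ put $A_1=Y_s+\int_s^tZ_r\dW_r$ and $A_2=Y_t+\int_s^tG_r\dB_r$, so that $A_1-A_2=\int_s^tF_r\,dr$. Both sums are orthogonal by (P1), since $Y_s$ is $\cG_s$-measurable and $Y_t$ is $\cH_t$-measurable. Thus $\E|A_1|^2-\E|A_2|^2=\E\langle A_1+A_2,A_1-A_2\rangle$ reads
\[
\E|Y_t|^2-\E|Y_s|^2=\E\int_s^t(|Z_r|^2-|G_r|^2)\,dr-\E\Big\langle A_1+A_2,\int_s^tF_r\,dr\Big\rangle.
\]
As $A_1+A_2$ is bounded in $L^2(\Omega)$ uniformly in $s,t$, this gives absolute continuity. Now divide by $t-s$ and let $t\downarrow s$. Then $A_1+A_2\to2Y_s$ in $L^2(\Omega)$, and (P4) gives \eqref{eq:energy}.
\end{pf}

\begin{lemma}\label{lem:lin}
For $\xi\in L^2(\cF_T)$ and $F,G\in M^2$, equation \eqref{eq:lin} has exactly one solution in $S^2\times M^2$.
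\end{lemma}

\begin{pf}
Put $V_t=\xi+\int_t^TF_r\,dr+\int_t^TG_r\dB_r$. By (P1), $V_t$ is $\cH_t$-measurable and $V_0-V_t$ is $\cG_t$-measurable. Let $Z$ represent $V_0$ as in (P2), and define
\[
Y_t=V_t-\int_t^TZ_r\dW_r=\E[V_0|\cG_0]+\int_0^tZ_r\dW_r-(V_0-V_t).
\]
The first expression shows that \eqref{eq:lin} holds and that $Y$ is continuous with $\E\sup_t|Y_t|^2<\infty$. The second shows that $Y_t$ is $\cG_t$-measurable. So (P1) and the polarized isometry give, for $0<\delta\le T-t$,
\[
Y_t=\E[V_t|\cG_t],\qquad
\E\Big[\frac1\delta\int_t^{t+\delta}Z_r\,dr\,\Big|\,\cG_t\Big]=\frac1\delta\,\E\big[V_t(W_{t+\delta}-W_t)^\top\big|\,\cG_t\big].
\]
Both right-hand sides are $\cF_t$-measurable by (P3). Hence $Y\in S^2$. Letting $\delta\downarrow0$ and using (P4), we see that $Z_t$ is $\cF_t$-measurable for a.e.\ $t$, so $Z\in M^2$. Finally, the difference of two solutions satisfies $\Delta Y_t+\int_t^T\Delta Z_r\dW_r=0$. The two terms are orthogonal, so both vanish.
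\end{pf}

\begin{theorem}\label{thm:main}
Under {\rm(H1)}, equation \eqref{eq:mf} has exactly one solution $(Y,Z)\in S^2(\R^n)\times M^2(\R^{n\times d})$. The same holds for
\begin{equation}\label{eq:abs}
Y_t=\xi+\int_t^T\bF(Y,Z)_r\,dr+\int_t^T\bG(Y,Z)_r\dB_r-\int_t^TZ_r\dW_r
\end{equation}
whenever $\xi\in L^2(\cF_T)$ and the maps $\bF,\bG:M^2\times M^2\to M^2$ satisfy \eqref{eq:lip} with some $C>0$ and $0\le\alpha<1$.
\end{theorem}

\begin{pf}
By Remark \ref{re:lip} it suffices to treat \eqref{eq:abs}. Choose $\varepsilon>0$ with $\rho:=\alpha+\varepsilon C<1$, and put $K=(1+\varepsilon)C/\rho$ and $\beta=K+1/\varepsilon$.

Consider a solution of \eqref{eq:lin} with terminal value zero. Integrate $\frac{d}{dt}(e^{\beta t}\E|Y_t|^2)$ over $[0,T]$, using \eqref{eq:energy} and $2\langle Y,F\rangle\le\varepsilon^{-1}|Y|^2+\varepsilon|F|^2$. This gives
\begin{equation}\label{eq:est}
\E|Y_0|^2+K\|Y\|_\beta^2+\|Z\|_\beta^2\le\varepsilon\|F\|_\beta^2+\|G\|_\beta^2.
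\end{equation}
For $(y,z)\in M^2\times M^2$, let $\Theta(y,z)=(Y,Z)\in S^2\times M^2$ be the solution of \eqref{eq:lin} with data $\xi$, $\bF(y,z)$, $\bG(y,z)$, given by Lemma \ref{lem:lin}. The difference of two such solutions has terminal value zero. Hence, by \eqref{eq:est} and \eqref{eq:lip},
\[
K\|\Delta Y\|_\beta^2+\|\Delta Z\|_\beta^2
\le\varepsilon\|\Delta\bF\|_\beta^2+\|\Delta\bG\|_\beta^2
\le\rho\big(K\|\Delta y\|_\beta^2+\|\Delta z\|_\beta^2\big).
\]
So $\Theta$ is a strict contraction of $M^2\times M^2$ for an equivalent norm, and it has exactly one fixed point. Since $\Theta$ takes values in $S^2\times M^2$, its fixed points are precisely the solutions of \eqref{eq:abs} in that space.
\end{pf}

\begin{remark}\rm
The first assertion is \cite[Theorem 3.1]{WZS}, for every horizon, in all dimensions, and with the same condition on $\alpha_1,\dots,\alpha_4$. Taking $f,g$ independent of $\gamma$ gives \cite[Theorem 1.1]{PP}, which has therefore been proved along the way.
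\end{remark}

The adjoint equation of the next section runs forward in time:
\begin{equation}\label{eq:fwd}
p_t=\eta+\int_0^t\bF(p,q)_r\,dr+\int_0^t\bG(p,q)_r\dW_r-\int_0^tq_r\dB_r.
\end{equation}
Here $q$ takes values in $\R^{n\times l}$ and $\bG(p,q)$ in $\R^{n\times d}$. Put $\widetilde W_t=B_T-B_{T-t}$ and $\widetilde B_t=W_T-W_{T-t}$. The $\sigma$-fields built from $(\widetilde W,\widetilde B)$ are $\widetilde\cF_t=\cF_{T-t}$. As observed in \cite{WZS}, the substitution $t\mapsto T-t$ turns \eqref{eq:fwd} into a backward equation \eqref{eq:abs} driven by this pair. It preserves \eqref{eq:lip}, so we obtain the following result, which contains \cite[Theorem 3.2]{WZS}.

\begin{theorem}\label{thm:fwd}
If $\eta\in L^2(\cF_0)$ and $\bF,\bG:M^2\times M^2\to M^2$ satisfy \eqref{eq:lip} with $\alpha<1$, then \eqref{eq:fwd} has exactly one solution $(p,q)\in S^2\times M^2$.
\end{theorem}

\section{The optimal control problem for MF-BDSDEs}\label{sec:4}

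As in \cite{WZS}, take $n=d=l=1$, $\xi\in L^2(\cF_T)$ and a nonempty convex set $U\subset\R^k$. A control is admissible if it belongs to $M^2$ and takes values in $U$. Write $x=(y,z,v)\in\R\times\R\times U$. For a function $\varphi(t,\omega,\omega',x,x')$ and a process $X$, put
\[
\varphi[X]_t=\varphi(t,\omega,\omega',X_t(\omega),X_t(\omega')).
\]
With $X=(Y,Z,u)$, the state and the cost of an admissible control $u$ are given by
\begin{gather}
Y_t=\xi+\int_t^T\E'\theta^f[X]_r\,dr+\int_t^T\E'\theta^g[X]_r\dB_r-\int_t^TZ_r\dW_r,\label{eq:state}\\
J(u)=\E\int_0^T\E'\ell[X]_t\,dt+\E\E'h(\omega,\omega',Y_0,Y_0').\label{eq:cost}
\end{gather}
We assume the hypothesis of \cite[Section 5]{WZS}. Part (i) includes the measurability and integrability requirements left implicit there.

\begin{enumerate}
\item[(H2)]
\begin{enumerate}
\item[(i)] The real functions $\theta^f,\theta^g,\ell,h$ are measurable. With the Euclidean arguments fixed, the first three are $\cF^2_t$-measurable at time $t$, and $h$ is $\cF^2_0$-measurable. At one fixed value of these arguments, $\E'\theta^f,\E'\theta^g\in M^2$ and $\E'\ell,\E'h$ are integrable.
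\item[(ii)] All four functions are continuously differentiable in their Euclidean arguments (in $v,v'$, along the affine hull of $U$). The derivatives of $\ell$ and $h$ grow at most linearly, uniformly in $(t,\omega,\omega')$.
\item[(iii)] $\theta^f$ is uniformly Lipschitz in $(x,x')$, and for positive constants with $\alpha_3+\alpha_4<1$,
\[
|\Delta\theta^g|^2\le L\,|\Delta(y,y',v,v')|^2+\alpha_3|\Delta z|^2+\alpha_4|\Delta z'|^2.
\]
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:stab}
Under {\rm(H2)}, equation \eqref{eq:state} has exactly one solution in $S^2\times M^2$ for each admissible control. There is a constant $c$ such that, for any two admissible controls,
\[
\E|\Delta Y_0|^2+\|\Delta X\|_0^2\le c\,\|\Delta u\|_0^2.
\]
\end{lemma}

\begin{pf}
By Jensen's inequality, the coefficients of \eqref{eq:state} satisfy \eqref{eq:lip} with $\alpha=\alpha_3+\alpha_4$ and with $|\Delta y_t|^2+|\Delta u_t|^2$ in place of $|\Delta y_t|^2$. So Theorem \ref{thm:main} applies for each fixed control. With the constants of its proof, \eqref{eq:est} gives
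\[
\E|\Delta Y_0|^2+(1-\rho)\big(K\|\Delta Y\|_\beta^2+\|\Delta Z\|_\beta^2\big)\le\rho K\|\Delta u\|_\beta^2,
\]
and the estimate follows.
\end{pf}

Fix an admissible control $\widehat u$ and its triple $\widehat X=(\widehat Y,\widehat Z,\widehat u)$. Denote partial derivatives by subscripts, and for $i\in\{y,z,v\}$ put
\[
D_i\varphi=\E'\varphi_i[\widehat X]+\E^*\varphi_{i'}[\widehat X].
\]
Define $D_yh$ in the same way at $(\widehat Y_0,\widehat Y_0')$. Exchanging $\omega$ and $\omega'$ shows that, when $\zeta$ and the derivatives are square integrable,
\begin{equation}\label{eq:swap}
\E\E'\big(\varphi_i[\widehat X]_t\cdot\zeta+\varphi_{i'}[\widehat X]_t\cdot\zeta'\big)=\E(D_i\varphi_t\cdot\zeta).
\end{equation}
In this notation the Hamiltonian and the adjoint equation of \cite{WZS} are
\begin{gather}
H=p_t(\omega)\,\theta^f+q_t(\omega)\,\theta^g+\ell,\nonumber\\
p_t=D_yh+\int_0^tD_yH_r\,dr+\int_0^tD_zH_r\dW_r-\int_0^tq_r\dB_r.\label{eq:adj}
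\end{gather}

\begin{lemma}\label{lem:adj}
Under {\rm(H2)}, equation \eqref{eq:adj} has exactly one solution $(p,q)\in S^2\times M^2$.
\end{lemma}

\begin{pf}
We have $D_yh\in L^2(\cF_0)$ and $D_y\ell,D_z\ell\in M^2$. The remaining parts of $D_yH_t$ and $D_zH_t$ are linear in $(p_t,q_t)$ and bounded on $L^2(\Omega)$ uniformly in $t$, because $\theta^f,\theta^g$ have bounded derivatives. Differentiating the inequality in (H2)(iii) gives
\[
|\theta^g_z\zeta+\theta^g_{z'}\zeta'|^2\le\alpha_3|\zeta|^2+\alpha_4|\zeta'|^2.
\]
Apply \eqref{eq:swap} to $\varphi=q_t(\omega)\theta^g$ and use the Cauchy--Schwarz inequality. It follows that $q_t\mapsto D_z(q\theta^g)_t$ has norm at most $\sqrt{\alpha_3+\alpha_4}$ on $L^2(\Omega)$. Hence \eqref{eq:lip} holds with any $\alpha\in(\alpha_3+\alpha_4,1)$ and a suitable $C$, and Theorem \ref{thm:fwd} applies.
\end{pf}

\begin{theorem}\label{thm:smp}
Assume {\rm(H2)}. Let $\widehat u$ minimize $J$ over the admissible controls, and let $(p,q)$ solve \eqref{eq:adj}. Then, $dt\otimes d\PP$-a.e.,
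\begin{equation}\label{eq:smp}
\big(\E'H_v[\widehat X]_t+\E^*H_{v'}[\widehat X]_t\big)\cdot(v-\widehat u_t)\ge0\quad\mbox{for all }v\in U.
\end{equation}
\end{theorem}

\begin{pf}
Let $u$ be admissible and $0<\lambda\le1$. Let $\Delta$ denote the change caused by replacing $\widehat u$ with $\widehat u+\lambda(u-\widehat u)$, keeping $(p,q)$ fixed. Both $\Delta Y$ and $p$ satisfy equations of the form \eqref{eq:lin}, with $(F,G,Z)$ equal to
\[
(\E'\Delta\theta^f,\ \E'\Delta\theta^g,\ \Delta Z)\qquad\mbox{and}\qquad(-D_yH,\ q,\ D_zH)
\]
respectively. Apply Lemma \ref{lem:energy} to $p+\Delta Y$ and $p-\Delta Y$, subtract, and integrate. Since $\Delta Y_T=0$, we get
\[
\E(D_yh\,\Delta Y_0)=\E\int_0^T\big(p\,\E'\Delta\theta^f+q\,\E'\Delta\theta^g-D_yH\,\Delta Y-D_zH\,\Delta Z\big)dt.
\]
By the definitions of $H$ and $J$, this is equivalent to
\begin{equation}\label{eq:incr}
\Delta J=\E\int_0^T\big(\E'\Delta H-D_yH\,\Delta Y-D_zH\,\Delta Z\big)dt+\E\big(\E'\Delta h-D_yh\,\Delta Y_0\big).
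\end{equation}

The gradient $\nabla H$ in $(x,x')$ is continuous in these variables and bounded by a multiple of $1+|p|+|q|+|x|+|x'|$. By Vitali's convergence theorem, $X\mapsto\nabla H[X]$ is continuous from $L^2([0,T]\times\Omega)$ to $L^2([0,T]\times\Omega^2)$. Lemma \ref{lem:stab} gives $\|\Delta X\|_0=O(\lambda)$, and
\[
\Delta H=\int_0^1\nabla H[\widehat X+\tau\Delta X]\cdot(\Delta X,\Delta X')\,d\tau.
\]
So the Cauchy--Schwarz inequality and \eqref{eq:swap} yield
\[
\E\int_0^T\E'\Delta H\,dt=\E\int_0^T\big(D_yH\,\Delta Y+D_zH\,\Delta Z+D_vH\cdot\Delta u\big)dt+o(\lambda).
\]
The same argument, with $\E|\Delta Y_0|^2=O(\lambda^2)$, shows that the last term of \eqref{eq:incr} is $o(\lambda)$. Therefore
\[
0\le\Delta J=\lambda\,\E\int_0^TD_vH_t\cdot(u_t-\widehat u_t)\,dt+o(\lambda),
\]
and the coefficient of $\lambda$ is nonnegative.

Given $v\in U$, take $u=v$ on the set $\{(t,\omega):D_vH_t\cdot(v-\widehat u_t)<0\}$ and $u=\widehat u$ elsewhere. This control is admissible, so that set is null. Letting $v$ run through a countable dense subset of $U$ proves \eqref{eq:smp}.
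\end{pf}

\end{document}
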